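# The Harmonic-Mean Barrier in Anarchic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In anarchic federated learning (AFL), each worker chooses its own number $K$ of local steps and returns the average of its $K$ stochastic gradients. The known guarantees for these workers scale with the *harmonic* mean of $K$, whereas the known lower bounds scale with the *arithmetic* mean. The ratio of the two can be arbitrarily large, and one may expect a robust aggregator to close the gap by discounting noisy replies. We prove that no server can. For every bounded distribution of $K$ and all sufficiently large $T$, the minimax squared gradient norm on smooth non-convex problems is $\Theta(\sigma_L\sqrt{L\Delta/(mK_{\rm eff}T)})$ with $K_{\rm eff}=1/\mathbb E[1/K]$, even when all workers have the same data. Here $m$ replies are collected in each of $T$ rounds. If each reply carries side information $\Gamma$ about $K$, the same rate holds with $K_{\rm eff}=\mathbb E\big[1/\mathbb E[1/K\mid\Gamma]\big]$. It follows that, for $K\le R$, a single extra bit cuts the worst-case loss in speedup from $\Theta(R)$ to $\Theta(\log R)$, while an $\epsilon$-locally private report of $K$ gains at most a factor $e^{\epsilon}$.

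## 1. Introduction

Yang, Zhang, Khanduri and Liu (2022) introduced AFL to model systems in which workers decide when to train and how much work to do. In their Anarchic Federated Averaging (AFA) algorithms, a worker runs $K$ steps of SGD and returns the average of the gradients it used. The reply does not contain $K$. Dividing by $K$ keeps hard-working devices from being overweighted in the objective (Wang et al., 2020).

A main conclusion of that work is a linear speedup in $K$, stated for a constant step count. When the count varies, the noise term of its Theorems 2–4 is governed by the average of $1/K$. If a tenth of the jobs stop after one step, the guaranteed speedup is at most ten, however long the other jobs run.

This looks like a weakness of plain averaging, since nine tenths of the replies are very accurate. Under Gaussian noise a median would exploit them without being told which ones they are. Two questions follow: *1) Can any server obtain a speedup beyond the harmonic mean? 2) How much must workers reveal about their step counts to obtain the full linear speedup?*

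We answer both questions. Our contributions are as follows.

- We prove a lower bound for all randomized servers, under every arrival schedule and every local learning rate up to $1/(2L)$. A reply is worth only $1/\mathbb E[1/K]$ stochastic gradients, where the expectation is over the server's uncertainty about $K$. In terms of the number of replies, this exceeds the previous lower bound by the factor $\mathbb E[K]\,\mathbb E[1/K]$, which can be as large as $R/4$ when $K\le R$.

- We match the bound up to an absolute constant with a weighted form of the cross-device algorithm AFA-CD. Without side information the weights are equal, so AFA-CD itself is asymptotically minimax optimal.

- We determine the value of partial information. Labels with $B\ge2$ values lose a factor $\Theta(1+(\log R)/B)$ of the speedup in the worst case, and private labels gain at most $e^\epsilon$.

Section 2 reviews related work. Section 3 gives the model and the lower bound. Section 4 gives the matching algorithm and the corollaries. Section 5 evaluates the formula on examples, and Section 6 concludes. All proofs are in the appendix.

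## 2. Related Work

**1) Lower Bounds for Stochastic and Federated Optimization:** Arjevani et al. (2023), building on Carmon et al. (2020), showed that $S$ stochastic gradients leave a squared gradient norm of order $\sigma_L\sqrt{L\Delta/S}$. There are extensions to intermittent communication (Patel et al., 2022) and to asynchronous workers (Tyurin and Richtárik, 2023; Tyurin, 2024, 2026). These bounds let the algorithm use every computed gradient, so their noise term reflects the total work. Other bounds concern a fixed aggregation rule or a restricted family of rules (Glasgow et al., 2022; Fradin et al., 2025; Wang, 2026).

**2) Mean Estimation with Unknown Variances:** For Gaussian or symmetric observations with unknown and unequal variances, median-type and mode-type estimators can be far better than the sample mean (Chierichetti et al., 2014; Liang and Yuan, 2020; Devroye et al., 2023; Compton and Valiant, 2024). AFL does not assume symmetry. It does impose another structure: in our instance, long and short jobs draw from the same noise law, so long jobs really do see more data.

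**3) Differences from Prior Work and Borrowed Ideas:** To our knowledge, no earlier lower bound measures the information lost by hiding the step count. Our proof uses a chain of secrets and rare large gradients, in the tradition of Carmon et al. and Arjevani et al. Their instance cannot give our bound, because one rare gradient reveals the next secret regardless of how it is rescaled. We therefore use a different chain, in which each secret must be estimated statistically. Our noise law uses the fact that random rescaling multiplies a power-law tail by a moment of the scale, as in Breiman (1965). We encode a mean vector by tilting a hemisphere, as in Duchi et al. (2018).

## 3. AFL with Hidden Step Counts

**1) The Model:** The goal is to find a near-stationary point of $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$, where $f(0)-\inf f\le\Delta$. The dimension is unrestricted. We use the assumptions of Yang et al.

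**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** A gradient call by worker $i$ at $z$ returns a fresh random vector with mean $\nabla f_i(z)$.

**Assumption 3.** That vector has variance at most $\sigma_L^2$, and $\|\nabla f_i-\nabla f\|\le\sigma_G$ everywhere.

The server collects $m$ replies in each of $T$ rounds, so there are $n=mT$ *jobs*. In job $e$, a worker pulls a point $z_0$, computes $z_{k+1}=z_k-\eta_Lg_k$ with $g_k$ a stochastic gradient at $z_k$, and returns
$$G_e=\frac1{K_e}\sum_{k<K_e}g_k .$$

The *schedule* specifies the worker, pull time and delivery round of each job. It is arbitrary and fixed in advance. The count $K_e$ has a law $\pi_e$ on $\{1,\dots,R\}$, where $R\ge2$. The counts are independent of one another and of all other randomness. The server knows $\pi_e$ but is not told $K_e$. A reported count is the case where $\pi_e$ is a point mass. Define
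$$\kappa_e=\frac1{\mathbb E_{\pi_e}[1/K]}\in[1,R].$$

**2) A Lower Bound for Every Server:** We allow any randomized server with unlimited memory and computation. Based on the replies received so far, it chooses a starting point and a rate $\eta_L\in[0,1/(2L)]$ for each job. At the end it outputs a point $\hat x$.

**Theorem 1 (Harmonic-Mean Barrier).** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\sigma_L>0$, and let $W\ge1$ satisfy*
$$W\ge C\max\Big\{\frac{\sigma_L^2}{L\Delta},\ \frac{L\Delta}{\sigma_L^2}R^{12}(R+\ln W)^2\Big\}.\tag{1}$$
*There is a random instance, with law depending only on $(L,\Delta,\sigma_L,R,W)$, that satisfies Assumptions 1–3 with $\sigma_G=0$ and for which the following holds. For every schedule, all laws with $\sum_e\kappa_e\le W$, and every server,*
$$\mathbb P\Big(\|\nabla f(\hat x)\|^2\ge c\,\sigma_L\sqrt{L\Delta/W}\Big)\ge\frac13 .$$

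**Remark 1.** (Proof in Appendices A–C.) Near the next secret, the stochastic gradient is usually zero and occasionally makes a jump of size $y$. Uninformative jumps have density proportional to $y^{-3}$, and the signal is a perturbation proportional to $y^{-2}$. A job with $K$ steps has $K$ chances to jump, and it reports $t=y/K$. The two densities therefore become
$$K\cdot K\,(Kt)^{-3}=K^{-1}t^{-3}\qquad\text{and}\qquad K\cdot K\,(Kt)^{-2}=t^{-2}.$$
The signal is unchanged, and the noise is multiplied by $\mathbb E[1/K]$. Throughout the relevant range, the size of an uninformative reply says nothing about $K$, so filtering by size does not help. The noise in the instance is bounded by $2R^4\sigma_L$, independently of $T$.

**Remark 2.** A condition like (1) is needed. Take $\eta_L=0$ and no delays, and let $K=R$ with probability $0.9$ and $K=1$ otherwise. By Chebyshev's inequality, a reply is within $4\sigma_L/\sqrt R$ of the gradient with probability above $0.8$. Gradient descent with the usual median amplification then reaches squared gradient norm $O(\sigma_L^2/R)$ when $W$ is about $RL\Delta/\sigma_L^2$, up to logarithms. At that $W$, the formula in Theorem 1 would give about $\sigma_L^2/\sqrt R$. Robust aggregation can thus help in an initial phase, and Theorem 1 shows that this phase has at most polynomial length.

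**Remark 3.** The bound depends on the number of replies and not on $M$. Hence the rate $O(1/\sqrt{MKT})$ in Corollary 3 of Yang et al. cannot hold for $m\ll M$ with a constant independent of $M$. For constant $K$, this already follows from Arjevani et al. (2023).

## 4. The Weighted AFA-CD Algorithm

**1) The Algorithm:** Number the jobs in order of delivery and put $W=\sum_e\kappa_e$.

> **Algorithm 1 (Weighted AFA-CD).**
>
> *At the server:*
> 1. Set $x_1=0$. On receiving $G_e$, set $x_{e+1}=x_e-\gamma\kappa_eG_e$.
> 2. Publish the current point after every $m$ replies.
> 3. Output $\hat x=x_e$ with probability $\kappa_e/W$.
>
> *At each worker:* run the job described in Section 3.

When all $\kappa_e$ are equal, the published points are those of AFA-CD.

**2) Convergence Analysis:** The following bound uses standard arguments for delayed SGD (see Appendix D).

**Theorem 2.** *Suppose Assumptions 1–3 hold and all delays are at most $\tau$ rounds. If $\gamma\le1/(8Lm(\tau+1)R)$ and $\eta_LLR\le1/12$, then*
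$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\Delta}{\gamma W}+8L\gamma\sigma_L^2+48\eta_L^2L^2R\sigma_L^2+17\sigma_G^2 .$$

A term of order $\sigma_G^2$ is unavoidable under general participation, by Theorem 1 of Yang et al.

Now suppose each reply carries a label $\Gamma_e$ taking finitely many values, such as a device class or a coarse report of $K_e$. Assume that the pairs $(K_e,\Gamma_e)$ are i.i.d. and independent of all other randomness. Define
$$K_{\rm eff}=\mathbb E\left[\frac1{\mathbb E[1/K\mid\Gamma]}\right].$$
By Jensen's inequality, $K_{\rm eff}$ lies between the harmonic mean (no label) and the arithmetic mean ($\Gamma=K$).

**Corollary 1 (Optimal Speedup).** *Fix $L,\Delta,\sigma_L>0$ and $R,m,\tau$, and let $\sigma_G=0$. For all sufficiently large $T$ and every schedule with delays at most $\tau$, the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ is*
$$\Theta\left(\sigma_L\sqrt{\frac{L\Delta}{m\,K_{\rm eff}\,T}}\right),$$
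*with absolute constants. Algorithm 1 attains it with $\eta_L=1/\sqrt T$.*

We call $\mathbb E[K]/K_{\rm eff}$ the *loss*. Up to a constant, it is the factor by which the number of rounds needed for high accuracy exceeds the number needed with reported counts.

**Corollary 2 (Value of Side Information).**

1. *Without labels, the worst-case loss over laws on $\{1,\dots,R\}$ is between $R/4$ and $R$.*
2. *With $B\ge2$ label values, the loss of the best labeling rule for the worst law is $\Theta(1+(\log R)/B)$.*
3. *If the label is $\epsilon$-locally differentially private with respect to $K$, then $K_{\rm eff}\le e^\epsilon/\mathbb E[1/K]$. For $K$ uniform on $\{1,R\}$, the best private label gives $K_{\rm eff}=\Theta(\min\{e^\epsilon,R\})$.*

**Remark 4.** By part 2, a constant loss requires $\log_2\log R\pm O(1)$ bits per reply, and that many suffice. Part 3 matters when $K$ reflects sensitive device state, such as battery level: an AFA worker cannot give a strongly private report of $K$ and also restore the full speedup.

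## 5. Numerical Examples

The table evaluates $K_{\rm eff}$ from its formula; no training experiments were run. The first two laws appear in the dynamic-step experiments of Yang et al. The one-bit label is $\mathbf 1\{K\ge k_0\}$.

| Law of $K$ | No label | One bit | $K$ reported |
|---|---|---|---|
| Uniform on $\{1,\dots,10\}$ | 3.41 | 4.96 ($k_0=4$) | 5.5 |
| Uniform on $\{1,\dots,100\}$ | 19.3 | 41.4 ($k_0=21$) | 50.5 |
| $1$ w.p. $0.1$, $100$ w.p. $0.9$ | 9.17 | 90.1 ($k_0=2$) | 90.1 |

## 6. Conclusions

The harmonic mean in the analysis of AFA comes from the information in the workers' replies, and no server can improve on it asymptotically. A very short label recovers most of the loss. Two questions remain open. The first is the correct power of $R$ in (1), which we have not optimized. The second is the optimal speedup under assumptions stronger than those of AFL, such as symmetric noise or sample gradients that are smooth in $x$.

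## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Breiman. On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.*, 1965.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chierichetti, Dasgupta, Kumar, Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.
- Compton, Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
- Devroye, Lattanzi, Lugosi, Zhivotovskiy. On mean estimation for heteroscedastic random variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
- Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Fradin, Richtárik, Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.
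- Glasgow, Yuan, Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.
- Liang, Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.
- Patel, Wang, Woodworth, Bullins, Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.
- Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
- Tyurin, Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- J. Wang, Liu, Liang, Joshi, Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
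- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
- Yang, Zhang, Khanduri, Liu. Anarchic federated learning. *ICML*, 2022. arXiv:2108.09875.

---

# Appendix

Appendices A and B work in normalized units, and Appendix C rescales. There are $N$ blocks of dimension $b$, and we write $x=(x^1,\dots,x^N)\in(\mathbb R^b)^N$. The noise level is $s$. We assume
$$b\ge\max\{32,R\},\qquad s\ge\sqrt b\,R^3.\tag{2}$$

## A. The Hard Function

Draw $u_1,\dots,u_N$ independently and uniformly from the centered ball of radius 4 in $\mathbb R^b$. Let $\mathcal B$ be the closed centered ball of radius 5, and put
$$r_j(x)=\|x^j-u_j\|,\qquad \mathcal C_j=\{u_1\}\times\dots\times\{u_{j-1}\}\times\mathcal B^{N-j+1},\qquad D_j(x)=\operatorname{dist}(x,\mathcal C_j).$$
We call $\{r_j<1\}$ *well $j$*. Comparing volumes shows that every fixed $x$ satisfies
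$$\mathbb P(r_j(x)<1)\le4^{-b}.\tag{3}$$

Define $w$ and $\psi$ by $w(0)=\psi(0)=0$, $w'(t)=\min\{t,(1-t)_+\}$ and $\psi'(t)=\min\{t,1/4\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$. Set
$$F_0=\psi(D_1)+\sum_{j=1}^Nw(r_j),\qquad h_j=c_0\,\chi(D_j)\,(r_j-\tfrac12)_+^2,\qquad F=F_0+\sum_{j=1}^Nh_j .$$
Then $\nabla h_j=a_j\nabla D_j+v_j$, where
$$a_j=c_0\chi'(D_j)(r_j-\tfrac12)_+^2,\qquad v_j=2c_0\chi(D_j)(r_j-\tfrac12)_+\nabla r_j .$$
A product is read as zero when its scalar factor vanishes. The vector $v_j$ lies in block $j$. Since $r_j<10$ whenever $D_j<1/2$, we can fix an absolute constant $c_0\in(0,1/20]$ for which
$$|a_j|\le1/32,\qquad\|v_j\|\le1/32.\tag{4}$$

We also use the truncation $F^{<j}=\psi(D_1)+\sum_{i<j}(w(r_i)+h_i)$, which depends only on $u_1,\dots,u_{j-1}$.

**Lemma 1.** *There are absolute constants $\ell_0,c_1>0$ such that:*

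1. *$F$ and every $F^{<j}$ have $\ell_0$-Lipschitz gradients;*
2. *$F\ge0$ and $F(0)\le N$;*
3. *if $r_i(x)\ge1$ for some $i$, then $\|\nabla F(x)\|\ge c_1$.*

*Proof.* (1) The sum $\sum_jw(r_j)$ is block separable with a 1-Lipschitz gradient. The function $\psi(D_1)$ is the Moreau envelope of the convex function $D_1/4$, so it also has a 1-Lipschitz gradient.

Since $\mathcal C_j$ is convex, the map $x\mapsto x-P_{\mathcal C_j}x$ is 1-Lipschitz, and $\nabla D_j=(x-P_{\mathcal C_j}x)/D_j$ off $\mathcal C_j$. Also $\chi'$ vanishes outside $[1/8,1/4]$, and $r_j<10$ near the support of $h_j$. So $\nabla h_j$ is Lipschitz with an absolute constant.

The support of $h_j$ lies in $\{D_j\le1/4,\ r_j\ge1/2\}$. These closed sets are disjoint, because $D_i\ge r_j$ for $i>j$. Near any point at most one $h_j$ is nonzero, so sums of the $h_j$ obey the same bound.

(2) All terms are nonnegative, and $F(0)\le N/4+c_0(7/2)^2\le N$.

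(3) If $\|\nabla F_0(x)\|>1/8$, then (4) gives $\|\nabla F(x)\|\ge1/16$. Suppose instead that $\|\nabla F_0(x)\|\le1/8$. A block with $r_i<1$ lies in $\mathcal B$, so
$$\|\nabla F_0\|^2=\psi'(D_1)^2+\sum_iw'(r_i)^2 .$$
Hence $D_1\le1/8$, and each $r_i$ is at most $1/8$ or at least $7/8$. Let $j$ be the first index with $r_j\ge7/8$. Then
$$D_j^2\le\sum_{i<j}r_i^2+D_1^2\le\|\nabla F_0\|^2\le1/64 .$$
So $\chi(D_j)=1$ and $a_j=0$, and the other $h_i$ have zero gradient at $x$. Since $u_j\in\mathcal B$, we have $\langle x^j-P_{\mathcal B}x^j,\,x^j-u_j\rangle\ge0$. Therefore
$$\langle\nabla F,\nabla r_j\rangle\ge2c_0(r_j-\tfrac12)\ge3c_0/4 .$$
Take $c_1=3c_0/4\le1/16$. ∎

## B. The Information in One Reply

### B.1 The gradient oracle

Let $\Lambda=\ln R$, $I=[sR,sR^4]$ and $J=[sR^2,sR^3]$. Let $d\theta$ be the uniform probability measure on the unit sphere of $\mathbb R^b$, and put $\mu=\mathbb E|\theta_1|$. Since $\mathbb E\theta_1^2=1/b$ and $\mathbb E\theta_1^4\le3/b^2$, Hölder's inequality gives $\mu\ge1/\sqrt{3b}$.

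For $\|v\|\le1/32$, define
$$\nu_v(dy,d\theta)=\Big[\alpha\,y^{-3}\mathbf 1_I(y)+\beta\operatorname{sgn}\langle v,\theta\rangle\,y^{-2}\mathbf 1_J(y)\Big]dy\,d\theta,\qquad\alpha=\frac{s^2}{6\Lambda},\quad\beta=\frac{\|v\|}{\mu\Lambda}.$$
On $J$ we have $\beta y/\alpha\le6\sqrt{3b}\,R^3/(32s)\le1$ by (2), so $\nu_v$ is a nonnegative measure. Its mass does not depend on $v$ and is at most $1/(12\Lambda R^2)\le1/(8R^2)$. Direct integration gives
$$\int y\theta\,d\nu_v=v,\qquad\int y^2\,d\nu_v=\frac{s^2}2,\qquad\int\Big(\frac{d\nu_v}{d\nu_0}-1\Big)^2d\nu_0=\frac{\Lambda\beta^2}{\alpha}\le\frac{b}{4s^2}.\tag{5}$$

The sets $Z_j=\{D_j<1/4,\ r_j>1/2\}$ are disjoint. Put $\rho=\nabla F-v_j$ on $Z_j$, and $\rho=\nabla F$ outside their union. All workers use the following oracle.

If $\|\nabla F(x)\|>1$, the call is *exact* and returns $\nabla F(x)$. Otherwise the call is *sparse*, and it has three mutually exclusive outcomes.

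- **Kick.** With probability $1/(8R^2)$, return $\pm2sR\,\rho/\|\rho\|$, where the sign has mean $4R\|\rho\|/s$. This mean is at most $1/2$ by (2). If $\rho=0$, the kick returns 0.
- **Jump.** If $x\in Z_j$, return $y\theta$ in block $j$, with $(y,\theta)$ distributed according to the sub-probability measure $\nu_{v_j(x)}$. There are no jumps outside $\bigcup_jZ_j$.
- **Idle.** With the remaining probability, return 0.

Kicks contribute $\rho$ to the mean and at most $s^2/2$ to the second moment. By (5), the oracle is unbiased and has variance at most $s^2$. A call is *active* if it is a kick or a jump. Given the past, this has probability at most
$$q=1/(4R^2).$$

### B.2 Two auxiliary oracles

Fix $j$ and $u_1,\dots,u_{j-1}$, and let $U=\{D_j<1/4\}$. On $U$ we have $D_1<1/4$ and $r_i<1/4$ for $i<j$. Hence
$$\nabla F^{<j}=x-P_{\mathcal C_j}x=D_j\nabla D_j,\qquad\|\nabla F^{<j}\|<1/4\qquad\text{on }U.\tag{6}$$

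We define oracles $O_j^u$ and $O_j^0$. Outside $U$, both apply the rules of B.1 to $F^{<j}$ and the sets $Z_1,\dots,Z_{j-1}$. On $U$, both are sparse and jump in block $j$:

- $O_j^u$ uses $\rho=(D_j+a_j)\nabla D_j$ and the jump measure $\nu_{v_j(x)}$;
- $O_j^0$ uses $\rho=D_j\nabla D_j$ and the jump measure $\nu_0$.

The oracle $O_j^0$ does not depend on $u_j$, and neither oracle depends on $u_{j+1},\dots,u_N$. Moreover,
$$O_j^u\text{ equals the true oracle at every }x\text{ with }r_i(x)\ge1\text{ for all }i\ge j.\tag{7}$$
Indeed, at such a point $\nabla F=\nabla F^{<j}+\nabla h_j$, and $x\notin Z_i$ for $i>j$. Outside $U$ we have $\nabla h_j=0$ and $x\notin Z_j$. Inside $U$ we have $x\in Z_j$, and (4) and (6) show that the call is sparse with the stated $\rho$.

The *path* of a job records $K$ and the outcome of each call, including the sign of a kick and the pair $(y,\theta)$ of a jump.

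**Lemma 2.** *Fix $u_j$, a starting point $x$, a local rate in $[0,1/(2\ell_0)]$, and a law of $K$ on $\{1,\dots,R\}$. Put $\kappa=1/\mathbb E[1/K]$. Run one job with $O_j^u$ and one with $O_j^0$, and write $\mathbb E_0$ for expectation under $O_j^0$.*

1. *The likelihood ratio $\mathcal L$ of the paths satisfies $\mathbb E_0\mathcal L^2\le2$.*
2. *The laws $P,Q$ of the two replies satisfy $\mathrm{KL}(P\|Q)\le6\kappa b/s^2$.*

*Proof.* Put $\iota=b/s^2$. The two oracles have the same kick probability and the same jump mass at every point. They also have the same kick direction, since $a_j\neq0$ requires $D_j\ge1/8>|a_j|$. So a path determines the same iterates and the same reply under both oracles.

Write $\mathcal L=\prod_{k<K}(1+Y_k)$, where $1+Y_k$ is the likelihood ratio of call $k$. Then $Y_k=0$ unless call $k$ is active and made in $U$. In all cases $|Y_k|\le1$ and $\mathbb E_0[Y_k\mid\text{past}]=0$. For kicks,
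$$\mathbb E_0[Y_k^2;\text{kick}\mid\text{past}]\le\frac1{8R^2}\cdot\frac{(4Ra_j/s)^2}{3/4}\le\frac1{s^2}.\tag{8}$$
Together with (5), this gives $\mathbb E_0[Y_k^2\mid\text{past}]\le\iota$. Thus $\mathbb E_0\mathcal L^2\le(1+\iota)^R\le\exp(R^{-5})\le2$, which proves part 1.

For part 2, let $E$ be the event that $x\in U$ and that the job has exactly one active call, which is a jump $(y,\theta)$. Before that jump, the iterate stays at $x$. The jump changes only block $j$, so afterwards we still have $\sum_{i<j}r_i^2<1/16$. Since $\psi'\le1/4$, the new point has $\|\nabla F^{<j}\|\le1/2$. All later calls are therefore sparse, and on $E$ they are idle. So on $E$ the reply is $t\theta$, where $t=y/K$.

Let $S=(t,\theta)$ on $E$, and let $S$ be the entire path off $E$. The reply is a function of $S$, and $\mathrm{KL}\le\chi^2$. It suffices to bound the $\chi^2$-divergence between the two laws of $S$, which we split into three parts.

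*(a) The event $E$.* Given $K$, the position of the jump and $(y,\theta)$, consider the probability that all other calls are idle. It is the same under both oracles, and it lies in $[1-Rq,1]\subset[1/2,1]$.

The two densities of $(t,\theta)$ can differ only if $Kt\in J$ for some $K\le R$. This forces $t\in[sR,sR^3]$, and for such $t$ we have $Kt\in I$ for *every* $K\le R$. There are $K$ positions for the jump, and the change of variables $y=Kt$ gives another factor $K$. So on this range the density under $O_j^0$ is at least
$$\tfrac12\,\mathbb E\big[K^2\alpha(Kt)^{-3}\big]=\frac{\alpha}{2\kappa t^3},$$
and the two densities differ by at most $\mathbb E[K^2\beta(Kt)^{-2}]=\beta t^{-2}$. By (5), the contribution of $E$ is at most
$$\int_{sR}^{sR^3}\frac{2\kappa\beta^2}{\alpha t}\,dt=\frac{4\kappa\Lambda\beta^2}{\alpha}\le\kappa\iota .$$

*(b) Other paths with at most one active call.* With no active call, $\mathcal L=1$. Paths whose only active call is a kick contribute at most $R/s^2\le\iota$, by (8) and (2).

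The remaining paths start outside $U$. Until the first active call, the iterate moves only through exact calls. Each of these starts where $\|\nabla F^{<j}\|>1$. As the rate is at most $1/(2\ell_0)$, it ends where $\|\nabla F^{<j}\|>1/2$, which is outside $U$ by (6). The only active call is thus made outside $U$, and $\mathcal L=1$.

*(c) Paths with $A\ge2$ active calls.* Let $A_k$ count the active calls other than call $k$. Since $|\mathcal L-1|\le2^{A-1}\sum_k|Y_k|$ and $A\le2^{A-1}$, the Cauchy–Schwarz inequality gives
$$(\mathcal L-1)^2\le8^{A-1}\sum_kY_k^2\le\frac87\sum_kY_k^2\,(8^{A_k}-1).$$
Expand $8^{A_k}=\prod_{l\ne k}(1+7\cdot\mathbf 1\{l\text{ active}\})$, and take conditional expectations starting from the last call. This yields
$$\mathbb E_0[Y_k^2(8^{A_k}-1)]\le\iota\big((1+7q)^R-1\big)\le14qR\,\iota,$$
where we used $7qR\le1$. Summing over $k$ bounds the contribution by $16qR^2\iota=4\iota$.

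The three parts add up to at most $(\kappa+5)\iota\le6\kappa\iota$. ∎

## C. Proof of Theorem 1

**Parameters.** Set
$$\lambda^4=\frac{L\Delta\sigma_L^2}{8000\,\ell_0W},\qquad s=\frac{\sigma_L}\lambda,\qquad N=\Big\lfloor\frac{L\Delta}{\ell_0\lambda^2}\Big\rfloor,\qquad V=\frac{s^2}{1000},\qquad b=R+\lceil C'\ln(2W)\rceil .$$
Note that $s^4=8000\,\ell_0W\sigma_L^2/(L\Delta)$, that $N\le8000W/s^2$, and that $n\le W$. Choose the absolute constant $C'$ large, and then choose $C$ in (1) large. Then (2) holds, $N\ge1$, and
$$NV\ge4W,\qquad V\ge R,\qquad2^{b/2}\ge12(n+1)RN.\tag{9}$$

Give every worker the loss
$$f(x)=\frac{\ell_0\lambda^2}{L}F\Big(\frac{Lx}{\ell_0\lambda}\Big),$$
with the oracle of B.1 multiplied by $\lambda$. By Lemma 1 and B.1, Assumptions 1–3 hold with $\sigma_G=0$, and the initial gap is at most $\Delta$. A local rate $\eta_L$ for $f$ is a rate $\eta_LL/\ell_0\le1/(2\ell_0)$ for $F$. It now suffices to show, in normalized units, that $\|\nabla F(\hat x)\|\ge c_1$ with probability at least $1/3$.

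Order the jobs by pull time and deliver each reply immediately. A server with this extra information can simulate the original one. Treat $\hat x$ as the starting point of an additional one-step job. There are now $n+1$ jobs, with $\sum_e\kappa_e\le2W$.

**A coupled process.** Maintain a *level* $j$, initially 1. Before answering a call at $z$, increase $j$ repeatedly as long as $z$ lies in well $j$. If the level reaches $N+1$, stop. Otherwise answer with $O_j^u$.

At level $j$, the vectors $u_i$ with $i>j$ are independent of everything that has happened. By (3) and (9), the probability that some call lies in a well above the current level is at most $(n+1)RN4^{-b}\le1/6$. By (7), the process can be coupled to agree with the true process until such a call occurs.

If there is no such call and the final level is at most $N$, then $\hat x$ lies outside some well, and Lemma 1 gives $\|\nabla F(\hat x)\|\ge c_1$. It remains to prove that the level reaches $N+1$ with probability at most $1/2$.

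**One stage.** Stage $j$ is the period during which the level equals $j$. Its *window* consists of the remainder of the job in progress when the stage begins, if any, followed by the longest run of subsequent jobs with $\sum\kappa_e\le V$. Call the stage *short* if it begins and then ends within its window. We claim that this has probability at most $1/4$.

Condition on the history when the stage begins, including the server's random seed, $u_1,\dots,u_{j-1}$, and the count of the job in progress. The vector $u_j$ is still uniform. Regard the remainder of the current job as a job with a known count, so that it has $\kappa\le R$. Its reply and the history determine the actual reply.

Let $P$ be the joint law of $u_j$ and the replies when the whole window is run with $O_j^u$. This run agrees with the coupled process until well $j$ is entered. Define $Q$ in the same way with $O_j^0$. By Lemma 2 and the chain rule,
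$$\mathrm{KL}(P\|Q)\le6(V+R)b/s^2\le0.012\,b .$$

Entering the well depends on local iterates, which the replies do not determine. We therefore pass to an event that $u_j$ and the replies do determine. Given $u_j$ and the starting point and rate of job $e$, let $\phi_e$ be the probability that this job, run with $O_j^0$, makes a call in well $j$. Let $\mathcal N$ be the event that $\phi_e>2^{-b}$ for some job in the window.

Under $Q$, the starting points and rates are independent of $u_j$, so (3) gives $\mathbb E_Q\phi_e\le R4^{-b}$. By Markov's inequality and (9),
$$Q(\mathcal N)\le(n+1)R\,2^{-b}\le2^{-b/2}.$$
Data processing gives $\mathrm{KL}(P\|Q)\ge P(\mathcal N)\ln(1/Q(\mathcal N))-\ln2$. Since $b\ge32$,
$$P(\mathcal N)\le\frac{0.012\,b+\ln2}{(b/2)\ln2}\le\frac18 .$$

Now consider a job with $\phi_e\le2^{-b}$. By the Cauchy–Schwarz inequality and part 1 of Lemma 2, it enters well $j$ under $O_j^u$ with conditional probability at most $\sqrt{2\cdot2^{-b}}$. By (9), these probabilities sum to at most $1/8$ over the window. The claim follows.

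**All stages.** The expected number of short stages is at most $N/4$. So with probability at least $1/2$, at most $N/2$ stages are short.

Consider a completed stage that is not short. The jobs after the one in which it began, up to and including the one in which it ended, have $\sum\kappa_e>V$. These sets of jobs are disjoint for different stages. Completing all $N$ stages with at most $N/2$ short ones would thus require $\sum_e\kappa_e>NV/2\ge2W$, which is impossible.

Hence, with probability at least $1-\frac12-\frac16=\frac13$,
$$\|\nabla f(\hat x)\|^2\ge c_1^2\lambda^2=\frac{c_1^2}{\sqrt{8000\,\ell_0}}\;\sigma_L\sqrt{\frac{L\Delta}W}.\qquad∎$$

## D. Proof of Theorem 2

Put $\gamma_e=\gamma\kappa_e$ and $H=m(\tau+1)$. Job $e$ starts at a point $y_e=x_{e'}$ with $0\le e-e'\le H$. Let $i$ be its worker. Write $G_e=\bar G_e+\zeta_e$, where $\bar G_e$ is the average of the true gradients $\nabla f_i(z_k)$ along the local path.

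Let $\mathbb E_e$ denote expectation given jobs $1,\dots,e-1$. The gradient errors are martingale differences, and $K_e$ is independent of the gradient noise. Therefore
$$\mathbb E_e\zeta_e=0,\qquad\mathbb E_e\|\zeta_e\|^2\le\sigma_L^2\,\mathbb E[1/K_e]=\sigma_L^2/\kappa_e .$$

Extend the local path to $R$ steps, and let $\delta=\max_{k\le R}(\mathbb E_e\|z_k-y_e\|^2)^{1/2}$. Summing the local updates gives
$$\delta\le\eta_L\big(R\|\nabla f_i(y_e)\|+RL\delta+\sqrt R\,\sigma_L\big).$$
Since $\eta_LLR\le1/12$,
$$\big(\mathbb E_e\|\bar G_e-\nabla f_i(y_e)\|^2\big)^{1/2}\le L\delta\le\tfrac16\|\nabla f_i(y_e)\|+2\eta_LL\sqrt R\,\sigma_L .$$
We also have $\|\nabla f_i(y_e)-\nabla f(x_e)\|\le\sigma_G+L\|x_e-y_e\|$. With $\omega=\frac76\sigma_G+2\eta_LL\sqrt R\,\sigma_L$, it follows that
$$\mathbb E_e\|\bar G_e-\nabla f(x_e)\|^2\le\tfrac12\|\nabla f(x_e)\|^2+5L^2\|x_e-y_e\|^2+3\omega^2 .$$

Smoothness, the identity $2\langle p,p'\rangle=\|p\|^2+\|p'\|^2-\|p-p'\|^2$, and $L\gamma_e\le1/8$ now give
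$$\mathbb E_ef(x_{e+1})-f(x_e)\le\gamma_e\Big[-\tfrac14\|\nabla f(x_e)\|^2-\tfrac14\mathbb E_e\|\bar G_e\|^2+\tfrac52L^2\|x_e-y_e\|^2+\tfrac32\omega^2+L\gamma\sigma_L^2\Big].\tag{10}$$

The $\zeta_e$ are orthogonal in mean square, so
$$\mathbb E\|x_e-y_e\|^2\le2\sum_{e-H\le l<e}\gamma_l^2\big(H\,\mathbb E\|\bar G_l\|^2+\sigma_L^2/\kappa_l\big).$$
Each $l$ occurs for at most $H$ values of $e$, and $L\gamma RH\le1/8$. Hence
$$\tfrac52L^2\sum_e\gamma_e\,\mathbb E\|x_e-y_e\|^2\le\sum_l\gamma_l\Big(\tfrac5{64}\mathbb E\|\bar G_l\|^2+\tfrac58L\gamma\sigma_L^2\Big).$$

Sum (10) over $e$ and divide by $\frac14\sum_e\gamma_e=\gamma W/4$. This gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\Delta}{\gamma W}+8L\gamma\sigma_L^2+6\omega^2 .$$
Finally, $6\omega^2\le17\sigma_G^2+48\eta_L^2L^2R\sigma_L^2$. ∎

## E. Proofs of the Corollaries

**Proof of Corollary 1.** Condition on all labels. The counts remain independent, with $\kappa_e=1/\mathbb E[1/K_e\mid\Gamma_e]$. The sum $X=\sum_e\kappa_e$ satisfies $X\ge n$, $\mathbb EX=nK_{\rm eff}$ and $\operatorname{Var}X\le nRK_{\rm eff}$.

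For the lower bound, apply Theorem 1 with $W=2nK_{\rm eff}$, which satisfies (1) for large $T$. The law of the instance does not depend on the labels, and $X\le W$ with probability at least $1/2$. So the expected error averaged over the instance is at least $\frac c6\sigma_L\sqrt{L\Delta/W}$, and some fixed instance attains at least this average.

For the upper bound, Chebyshev's inequality gives $\mathbb P(X<nK_{\rm eff}/2)\le4R/(nK_{\rm eff})$. Thus $\mathbb E[1/X]\le6/(nK_{\rm eff})$ once $n\ge R$. Apply Theorem 2 with $\gamma=\sqrt{\Delta/(L\sigma_L^2nK_{\rm eff})}$ and $\eta_L=1/\sqrt T$, both admissible for large $T$. The first two terms have the claimed order, and the third is $O(1/T)$. ∎

**Proof of Corollary 2.** (1) The loss is at most $R$ because $K_{\rm eff}\ge1$. For $K$ uniform on $\{1,R\}$, it equals $(R+1)^2/(4R)\ge R/4$.

(2) Let $\ell=\lfloor\log_2R\rfloor+1$. For the upper bound, split the $\ell$ dyadic ranges $[2^i,2^{i+1})$ into $\lceil\ell/(B-1)\rceil$ groups of at most $B-1$ ranges. Choose the group that contributes most to $\mathbb E[K]$. Give each of its ranges its own label, and use the last label for everything else. Within a range, the conditional harmonic mean is at least half the conditional mean. So the loss is at most $2\lceil\ell/(B-1)\rceil$.

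For the lower bound, let $\mathbb P(K=2^i)$ be proportional to $2^{-i}$ for $0\le i<\ell$. Then $\mathbb E[K]\ge\ell/2$, and $\mathbb P(K\ge t)\le2/t$ for all $t>0$. Consider any labeling rule, possibly randomized, and a label $g$ of probability $p>0$. We have $\mathbb P(\Gamma=g,\ K<4/p)\ge p/2$, so $\mathbb E[1/K;\Gamma=g]\ge p^2/8$. The contribution of this label to $K_{\rm eff}$ is
$$\frac{p^2}{\mathbb E[1/K;\Gamma=g]}\le8 .$$
Hence $K_{\rm eff}\le8B$, and the loss is at least $\max\{1,\ell/(16B)\}$.

(3) Local privacy means that $\mathbb P(\Gamma=g\mid K=k)\le e^\epsilon\,\mathbb P(\Gamma=g\mid K=k')$ for all $g,k,k'$. By Bayes' rule, each posterior probability is at least $e^{-\epsilon}$ times the prior probability. So $\mathbb E[1/K\mid\Gamma]\ge e^{-\epsilon}\,\mathbb E[1/K]$, which gives the first claim.

For $K$ uniform on $\{1,R\}$, this shows $K_{\rm eff}\le\min\{2e^\epsilon,R\}$. Conversely, report the true value with probability $e^\epsilon/(1+e^\epsilon)$ and the other value otherwise. The label $R$ has probability $1/2$, and $\mathbb E[1/K\mid\Gamma=R]\le e^{-\epsilon}+1/R$. Therefore $K_{\rm eff}\ge\frac14\min\{e^\epsilon,R\}$. ∎
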